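# The Memory Cost of Counting under Per-record Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under per-record differential privacy (PrDP), every record has its own secret privacy budget. Chen, Sun, Xu and Dong showed how to count with error $C/\varepsilon_{\min}(D)$, where $\varepsilon_{\min}(D)$ is the smallest budget present and the overhead $C$ is doubly logarithmic. Their method, privacy-specified domain partitioning, keeps a counter for every scale of budget, whereas standard DP needs a single counter. We determine how much of this memory can be saved.

Consider a multiset built by at most $N$ insertions and deletions, with budgets in $(0,1]$ that can take every scale down to $N^{-\gamma}$ for a constant $\gamma>0$. For any fixed number $p$ of passes, and any $C$ between a large multiple of $\log\log N$ and a small power of $N$, the optimal memory is
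$$\Theta\big((\log N/\log C)^{1/p}\log N\big)\ \text{bits}.$$
The lower bound holds for all randomized algorithms. In this setting, domain partitioning is therefore optimal in one pass up to a factor $O(\log\log\log N)$. With the $O(\log N)$ bits that suffice for standard DP, constantly many passes give only polynomial overhead.

We also treat two other update models. Without deletions, $O(\log N)$ bits give overhead $O((\log\log N)^2)$. If deposits change the budgets of $n$ accounts, with budgets inversely proportional to balances that may reach a large multiple of $n$, then overhead $O(\sqrt n)$ requires $\Omega(n/p)$ bits.

## 1 Introduction

*Differential privacy* (DP) limits the influence of any one record on a published answer by a parameter $\varepsilon$. *Per-record DP* (PrDP) [2, 3] replaces this parameter by a function $\mathcal E(r)$ of the record. A bank, for example, may give an account with balance $v$ the budget $\min\{1,\alpha/v\}$, so that larger accounts are better protected.

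Chen, Sun, Xu and Dong [1] showed that the error under PrDP need not depend on the smallest conceivable budget $\check\varepsilon$. It can scale with the smallest budget $\varepsilon_{\min}(D)$ in the actual dataset. They split the budget range $[\check\varepsilon,\hat\varepsilon]$ into $K=\lceil\log(\hat\varepsilon/\check\varepsilon)\rceil$ domains, count each domain with its own noise, and discard the lightly populated domains at the most private end. The counting error is $O(\log K/\varepsilon_{\min}(D))$. This algorithm is also the first step of their general framework.

They name dynamic data as a direction for future work. On a stream of $N$ updates with $\hat\varepsilon/\check\varepsilon=N^{\Theta(1)}$, their counters occupy $\Theta(\log^2N)$ bits. A standard DP count occupies $O(\log N)$ bits. There are two reasons to suspect that the extra memory is avoidable, and a lower bound has to overcome both.

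**Challenge 1 (Precision).** The count of a domain with budget $\varepsilon$ is hidden under noise of size $1/\varepsilon$. Most of its low-order bits seem useless.

**Challenge 2 (Adaptivity).** In the end only one threshold matters. An algorithm with several passes can search for it, so one cannot argue that all the counts must be recoverable.

**Problem Statement.** How much memory does a PrDP algorithm need to count with error $C/\varepsilon_{\min}(D)$? Can it avoid domain partitioning?

| Updates | Standard DP | PrDP | Overhead $C$ |
|---|---|---|---|
| Insertions | $O(\log N)$ | $O(\log N)$ | $O((\log\log N)^2)$ |
| Insertions and deletions | $O(\log N)$ | $\Theta\big((\log N/\log C)^{1/p}\log N\big)$ | $c_1\log\log N\le C\le N^{c_2}$ |
| Deposits into $n$ accounts | $O(\log n)$ | $\Omega(n)$ | $O(\sqrt n)$ |

*Table 1. Bits of memory for counting with a fixed number $p$ of passes. The lower bounds assume the budget functions described below.*

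### 1.1 Our Results

- **Basic counting with deletions.** Suppose that records may repeat and that budgets can take every scale in $[N^{-\gamma},1]$. For fixed $p$ and $\gamma$, Theorem 6.7 gives the tight bound in the second row of Table 1. At the overhead of [1], one pass needs $\Theta(\log^2N/\log\log\log N)$ bits, and $p$ passes need $(\log N)^{1+1/p-o(1)}$ bits. The lower bound is our main contribution.

- **Sum estimation.** The same bound holds for error $C\cdot\mathrm{Max}(D)/\varepsilon_{\min}(D)$ in the bank example, when balances have polynomial range. It also holds for standard DP sums with error $C\cdot\mathrm{Max}(D)/\varepsilon$, when $\varepsilon$ is a small inverse power of $N$ (Corollary 6.8).

- **Other update models.** Without deletions, the extra memory disappears at overhead $O((\log\log N)^2)$ (Theorem 7.1). If the bank's stream consists of deposits and balances can be large, the gap between DP and PrDP becomes exponential (Theorem 7.2).

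## 2 Related Work

Record-specific budgets appear in the work of Alaggan et al. [2], Jorgensen et al. [4] and Seeman et al. [3]. Later papers study accuracy under hidden or public budgets [1, 5, 6, 7]. We know of no earlier memory lower bound for PrDP. Sums with error proportional to $\mathrm{Max}(D)$ under standard DP are studied in [8].

Dinur et al. [9] separate the memory of private and non-private algorithms under cryptographic assumptions. The closest result in spirit is that of Epasto, Lyu and Manurangsi [10]. They prove unconditional lower bounds for user-level continual release of distinct counts and quantiles, which show that the memory spent on contribution capping is needed. Our bounds concern a single release of a plain count.

Without privacy, an approximate counter with deletions needs $\Omega(\log N/p)$ bits, and $t$ such counters need $\Omega(t\log N/p)$ bits [11, 12]. These results do not address Challenge 2, and our bound depends differently on $p$. The reductions from streaming algorithms to linear sketches in [13, 14] need far longer streams than ours; see also [15].

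Our proof borrows three ideas. Hosseini, Lovett and Yaroslavtsev [16] use many players with random inputs that a last player cancels. Round elimination over a tree of blocks is due to Miltersen et al. [17]. The coupling in Lemma 6.5 is a version of Ornstein's coupling of random walks. We combine them into a round elimination that tolerates a constant fraction of $\log N$ bits of information per block, rather than a constant number of bits. This is why the two factors in our bound multiply.

## 3 Preliminary

### 3.1 Notation

Logarithms are base 2. We write $H$ for entropy and $\mathrm{TV}$ for total variation distance.

A dataset $D$ is a finite multiset of records. A record $r$ has a budget $\mathcal E(r)\in(0,1]$ and a value $v(r)\in\{1,\dots,U\}$. The query is $\sum_{r\in D}v(r)$, and counting is the case $v\equiv1$. The largest value in $D$ is $\mathrm{Max}(D)$.

A *stream* is a sequence of at most $N$ updates. Each update inserts one copy of a record or deletes a copy that is present. A *$p$-pass, $S$-bit algorithm* reads the stream $p$ times and carries at most $S$ bits from one update to the next. Its computation is otherwise unrestricted, and it may use fresh coins and a free read-only random string. Only its final output is released.

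An algorithm has *overhead* $C\ge1$ if, for every stream with nonempty final dataset $D$, its error is at most $C\cdot\mathrm{Max}(D)/\varepsilon_{\min}(D)$ with probability at least $2/3$.

We call $\mathcal E$ *$\gamma$-dense* if every interval $[\varepsilon/2,\varepsilon]\subseteq[N^{-\gamma},1]$ contains the budget of some possible record. The inverse and square-root functions of [1], capped at 1, are $\gamma$-dense for some $\gamma>0$ when balances range up to $N^{\Omega(1)}$.

### 3.2 Per-record Differential Privacy

Two streams are *$r$-neighbors* if one results from the other by removing one insertion of $r$. An algorithm is *$\mathcal E$-PrDP* if, on any $r$-neighbors, the probabilities of every output event agree within a factor $e^{\mathcal E(r)}$.

Our lower bound needs only this definition. Our algorithms satisfy more: their output law depends only on the final dataset, and it is $\mathcal E$-PrDP in the sense of [1].

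**Lemma 3.1.** *Let $\mathcal A$ be $\mathcal E$-PrDP, let the stream $\sigma$ have final dataset $D$, and let $D'\subseteq D$. Some stream $\sigma'$ with final dataset $D'$ satisfies*
$$\mathrm{TV}(\mathcal A(\sigma),\mathcal A(\sigma'))\le\sum_{r\in D\setminus D'}\mathcal E(r).$$

*Proof.* If $r$ is in the final dataset, removing its last insertion leaves a valid stream. The output law moves by at most $1-e^{-\mathcal E(r)}\le\mathcal E(r)$. Repeat this for each record of $D\setminus D'$. ∎

We also use the sparse vector technique [18, Theorem 3.23], in rescaled form.

**Lemma 3.2.** *Draw independent $\nu_0\sim\mathrm{Lap}(2b)$ and $\nu_1,\dots,\nu_m\sim\mathrm{Lap}(4b)$. For a fixed $\lambda$, report the first $i$ with $f_i(D)+\nu_i\le\lambda+\nu_0$, or report that there is none. If $|f_i(D)-f_i(D')|\le w$ for all $i$, then the probabilities of each report on $D$ and $D'$ agree within a factor $e^{w/b}$.*

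## 4 Straw-man Approaches

**One counter.** Suppose that an algorithm stores only $|D|$, and let $|D|=1+\lfloor1/(12\check\varepsilon)\rfloor$. If all budgets equal 1, the output is within $C$ of $|D|$ with probability at least $2/3$. If one budget is 1 and the others are $\check\varepsilon$, Lemma 3.1 puts the output within $C$ of 1 with probability at least $7/12$. Hence $C=\Omega(1/\check\varepsilon)$. Privacy forces an algorithm to subtract the most private records, and to do so far more accurately than their own noise scale.

**Shorter counters.** One could sample the updates of each domain at a rate proportional to its budget. A version of this works for insertions (Section 7.1). With deletions, sampling errors accumulate over all $N$ updates, even if the domain ends up almost empty.

## 5 Basic Counting with Fewer Counters

We change the algorithm of [1] in two ways. First, we measure the total *budget* of the records below a threshold. Thresholds can then be a factor $B$ apart, at only an additive cost in the overhead. Second, we search for the threshold over several passes.

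Fix an integer $B\ge2$, and put $m=\lceil(\log_BN)^{1/p}\rceil$ and $\lambda=16p\ln(12pm)$. Define
$$w(r)=\frac{\lfloor N\mathcal E(r)\rfloor}{N},\qquad \Psi_j=\sum_{r\in D:\ \mathcal E(r)<B^{-j}}w(r),\qquad Q_j=|\{r\in D:\mathcal E(r)\ge B^{-j}\}|.$$
Each $\Psi_j$ and $Q_j$ can be maintained exactly in $O(\log N)$ bits.

**Algorithm 1 (Multi-pass PrDP Count).**

1. Set $\ell=0$.
2. In pass $g=1,\dots,p$:
   - Let $j_i=\ell+im^{p-g}$ for $0\le i\le m$. Maintain $\Psi_{j_i}$ and $Q_{j_i}$ for $1\le i\le m$.
   - Apply Lemma 3.2 to $\Psi_{j_1},\dots,\Psi_{j_m}$ with $b=2p$. Let $i$ be the reported index, or $m$ if there is none.
   - Set $\ell=j_{i-1}$.
3. Return $Q_{\ell+1}+\mathrm{Lap}(2B^{\ell+1})$, clipped to $[0,N]$.

For privacy, a record $r$ changes each $\Psi_j$ by at most $\mathcal E(r)$, so each pass costs $\mathcal E(r)/(2p)$. It changes $Q_{\ell+1}$ only if $\mathcal E(r)\ge B^{-\ell-1}$, so step 3 costs at most $\mathcal E(r)/2$. By composition, the algorithm is $\mathcal E$-PrDP.

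**Theorem 5.1.** *For every budget function and fixed $p$, Algorithm 1 uses $O(m\log N)$ bits and has overhead $4B+4\lambda$.*

*Proof.* It stores $2m$ counters and its position in the search. If $\varepsilon_{\min}(D)<1/N$, clipping gives the error bound. Otherwise $w(r)\ge\varepsilon_{\min}(D)/2$ for all $r\in D$.

Let $j^*$ be the least $j\ge1$ with $B^{-j}\le\varepsilon_{\min}(D)$. Then $B^{j^*}\le B/\varepsilon_{\min}(D)$, and $\Psi_j=0$ for $j\ge j^*$.

With probability at least $5/6$, all noise terms in step 2 have magnitude at most $\lambda/2$. A failed test then implies $\Psi_j>0$, and a passed test implies $\Psi_j\le2\lambda$. Also $\Psi_{m^p}=0$, because $B^{-m^p}\le1/N$. By induction, after pass $g$,
$$\ell<j^*\qquad\text{and}\qquad\Psi_{\ell+m^{p-g}}\le2\lambda.$$
So $Q_{\ell+1}$ omits at most $4\lambda/\varepsilon_{\min}(D)$ records. With probability $5/6$, the final noise has magnitude at most $2B^{\ell+1}\ln6\le4B/\varepsilon_{\min}(D)$. ∎

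## 6 A Matching Lower Bound

### 6.1 From Privacy to Prefix Sums

The following definition lets us treat counts and sums together.

**Definition 6.1 (Ladder).** Given integers $B,k,L$, let $\varepsilon=1/(24L^5)$. A *ladder* consists of records $r_0,\dots,r_k$ with non-decreasing values and non-increasing budgets, integers $1\le n_j\le L$, and a number $\rho>0$, such that
$$n_jv(r_j)=\rho B^j,\qquad \varepsilon/2\le n_j\mathcal E(r_j)\le\varepsilon.$$
A *bundle of type $j$* consists of $n_j$ copies of $r_j$.

**Theorem 6.2.** *Let $p\ge1$, $m\ge2$, $k=m^p$, $B\ge192C$, $L\ge(2B)^k$ and $N\ge L^{23p}$ be integers. If a ladder exists, then every $p$-pass, $S$-bit, $\mathcal E$-PrDP algorithm with overhead $C$ has*
$$S\ge\frac{m\log L}{192p}.$$

We fix these parameters and such an algorithm until the theorem is proved in Section 6.5. The hypotheses imply that $2kB$, $k+2$ and $72p$ are all at most $L$. Put
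$$R=L^3,\quad \tau=L^5,\quad M_q=L^{8q+4},\quad s_q=L^{16q+2},\quad \theta_j=(2B)^{k-j}.$$
Privacy is used only in the next lemma.

**Lemma 6.3.** *Suppose that the final dataset consists of $x_j$ bundles of each type $j$, with $x_0\ge1$. Let $1\le J\le k$ satisfy $\sum_{j\ge J}x_j\le2\tau$. With probability at least $7/12$, the output divided by $\rho$ is within $\tau B^J/4$ of $\sum_{j<J}B^jx_j$.*

*Proof.* Let $D'$ consist of the bundles of types below $J$. Its sum is $\rho\sum_{j<J}B^jx_j$. The permitted error on $D'$ is at most
$$C\,v(r_{J-1})/\mathcal E(r_{J-1})\le 48C\tau\rho B^{J-1}\le\rho\tau B^J/4.$$
The other bundles have total budget at most $2\tau\varepsilon=1/12$. Apply Lemma 3.1. ∎

### 6.2 A Communication Game

Exchanging $B$ bundles of type $j-1$ for one of type $j$ changes exactly one prefix sum. Our hard stream performs many random exchanges and then nearly undoes them. A vector $u$ records the net exchanges, and it hides a bit $T$ at a position $J$.

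Identify $1,\dots,k$, in order, with the leaves of a complete $m$-ary tree of height $p$. Identify each node $I$ with its set of leaves. We define a distribution $\mu_I$ of triples $(J,T,u)$ with $u\in\mathbb Z^I$.

If $I=\{j\}$ is a leaf, then $J=j$, the bit $T$ is uniform, and $u_j=\tau T$.

If $I$ has height $q\ge1$, choose a uniform child $I'$ and draw $(J,T,u')\sim\mu_{I'}$. Complete $u$ with independent choices:

- On $I'$, let $u=u'+V$, where $V$ is uniform on $\{0,\dots,R-1\}^{I'}$.
- To the right of $I'$, let $u_j=0$.
- To the left of $I'$, let $u_j$ be a uniform integer in $[\theta_jM_q,(\theta_j+1)M_q)$. We call it a *mask*.

**Lemma 6.4.** *At height $q$, we have $0\le u_j\le L^{8q+5}$. At the root, with $u_{k+1}=0$,*
$$0\le u_J-\tau T\le pR,\qquad u_j-Bu_{j+1}\ge-BpR\quad(1\le j\le k).$$

*Proof.* The first claim follows by induction, since $\theta_j+1\le L$.

At the root, let $Y_j$ be the mask of $j$ for $j<J$, let $Y_J=\tau T$, and let $Y_j=0$ for $j>J$. Then $0\le u_j-Y_j\le pR$, so it suffices to show $Y_j\ge BY_{j+1}$.

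This is clear for $j\ge J$. For $j=J-1$, we have $Y_j\ge2BM_1\ge B\tau$. For $j<J-1$, the masks of $j$ and $j+1$ were drawn at heights $q\ge q'$ respectively. Hence
$$Y_j\ge2B\theta_{j+1}M_q\ge B(\theta_{j+1}+1)M_{q'}\ge BY_{j+1}.\qquad∎$$

A *game of height $q$* is specified as follows.

- A public random variable $\Lambda$, which includes all coins, determines a node $I$ of height $q$.
- There are $q$ groups of *players*, of sizes $s_1,\dots,s_q$. Player $t$ holds $X_t\in\{0,\dots,L-1\}^I$, with
$$H(X_t\mid\Lambda)\ge m^q\log L-S.\tag{1}$$
- Given $\Lambda$, the triple $(J,T,u)$ has law $\mu_I$, and this triple and all the $X_t$ are mutually independent.
- One further party, the *closer*, holds $W=u-\sum_tX_t$.

The game has $q$ rounds. In each round the players write $S$ bits each on a board, one after another, starting with group 1 and ending with group $q$. The closer then writes a message of any length. Each message is a function of $\Lambda$, the board and the writer's input. At the end, a referee sees $\Lambda$, the board and $J$, and guesses $T$.

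### 6.3 Sums of High-Entropy Vectors

The next lemma answers Challenge 1. If the board holds only a small fraction of $\log L$ bits about each of many vectors, then a large shift of their sum cannot be detected.

**Lemma 6.5.** *Let $X_1,\dots,X_s$ be independent vectors in $\{0,\dots,L-1\}^d$, where $L\ge16$. Put $Z=\sum_tX_t$ and $\Delta=\frac1s\sum_t(d\log L-H(X_t))$. Let $V$ be independent of them and uniform on $\{0,\dots,R-1\}^d$. For every $a\in\mathbb Z^d$,*
$$\mathrm{TV}(V-Z,\ V-Z+a)\le\frac{4\Delta}{\log L}+\frac{dL}{R}+6(\|a\|_1+dL)\sqrt{d/s}.$$

*Proof.* We may assume $\Delta\le\frac14\log L$. By Markov's inequality, at least $s/2$ of the vectors have entropy at least $(d-\frac12)\log L$. Assign $b=\lfloor s/(2d)\rfloor$ of these vectors to each coordinate, disjointly.

Suppose that $X_t$ is assigned to coordinate $i$. Obtain $X_t'$ by resampling coordinate $i$ conditionally on the others. The step $\xi_t=X_{t,i}-X'_{t,i}$ is symmetric, and $|\xi_t|<L$. Fano's inequality gives
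$$\tfrac12\log L\le H(X_{t,i}\mid X_{t,-i})=H(X_{t,i}\mid X_t')\le1+\Pr[\xi_t\ne0]\log L.$$
Thus $\Pr[\xi_t\ne0]\ge1/4$.

Fix $i$ and assume $a_i\ge0$; the other case is symmetric. Add up the $b$ steps assigned to $i$ in order. Let $\kappa_i\ge0$ be the first time at which the partial sum is at least $a_i$, or $\infty$ if there is no such time. Replace $X_t$ by $X'_t$ in all steps up to time $\kappa_i$.

Do this for every coordinate, and let $Z'$ be the new sum. Whether a vector is replaced depends only on earlier steps, so $Z'$ has the same law as $Z$. If all $\kappa_i$ are finite, then $\|Z-Z'-a\|_\infty<L$. Given such $Z$ and $Z'$, the laws of $V-Z+a$ and $V-Z'$ are at distance at most $dL/R$.

It remains to bound $\Pr[\kappa_i=\infty]$. Let $\Sigma$ be the sum of all $b$ steps. At time $\kappa_i$ the partial sum is below $a_i+L$, and the remaining steps are symmetric. Hence $\Pr[\Sigma\ge a_i+L]\le\frac12\Pr[\kappa_i<\infty]$. By the symmetry of $\Sigma$,
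$$\Pr[\kappa_i=\infty]\le\Pr[|\Sigma|<a_i+L].$$

Condition on the magnitudes of the steps, and let $h$ of them be nonzero. By the Erdős–Littlewood–Offord inequality [19], a sum of $h$ nonzero numbers with independent uniform signs takes any given value with probability at most $2^{-h}\binom h{\lfloor h/2\rfloor}\le(h+1)^{-1/2}$. Since $h$ stochastically dominates $\mathrm{Bin}(b,1/4)$,
$$\mathbb E\,(h+1)^{-1}\le4/(b+1)\le8d/s.$$
Jensen's inequality now gives $\Pr[\kappa_i=\infty]\le2(|a_i|+L)\sqrt{8d/s}$. Summing over $i$ completes the proof. ∎

### 6.4 Round Elimination

The next lemma answers Challenge 2. Each round lets the parties descend only one level of the tree.

**Lemma 6.6.** *In any game of height $q\le p$, the referee is correct with probability at most*
$$\frac12+q\left(\frac{8S}{m\log L}+\frac3L\right).$$

*Proof.* For $q=0$ the guess depends only on $\Lambda$, so it is correct with probability $1/2$. For $q\ge1$ we construct a game of height $q-1$. Let $I'$ be the child chosen in $\mu_I$. The superscripts $<$, $=$ and $>$ denote the parts of a vector to the left of $I'$, on $I'$, and to the right of $I'$.

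*Step 1: little is known about $I'$.* Let $\Pi$ be the players' messages in the first round, excluding the closer's. Given $\Lambda$, each value of $\Pi$ restricts the inputs to a product set. The inputs therefore stay independent, and only its own message restricts $X_t$. By (1),
$$H(X_t\mid\Lambda,\Pi)\ge m^q\log L-2S.$$
Let $\Gamma=(\Lambda,\Pi,I',(X_t^>)_t)$. Given $\Lambda$, the child $I'$ is uniform and independent of the players' inputs. The chain rule over the children, from right to left, gives
$$H(X_t^=\mid\Gamma)=\tfrac1mH(X_t\mid\Lambda,\Pi)\ge m^{q-1}\log L-2S/m.\tag{2}$$
Given $\Gamma$, the inputs $X_t$, the triple $(J,T,u')$, the vector $V$ and the masks $u^<$ are mutually independent. The part $W^>=-\sum_tX_t^>$ is determined by $\Gamma$.

Below, a tilde denotes a fresh copy that is conditionally independent given $\Gamma$. Groups $1,\dots,g$ contain at most $2s_g$ players. Each $X_{t,j}-\tilde X_{t,j}$ has conditional mean zero and variance at most $L^2/2$. So, for every coordinate $j$,
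$$\mathbb E\Big|\sum_{t\text{ in groups }1,\dots,g}(X_{t,j}-\tilde X_{t,j})\Big|\le L\sqrt{s_g}=L^{8g+2}.\tag{3}$$

The referee's success is a function of $(\Gamma,(X_t)_t,W,J,T)$, once the messages are defined arbitrarily on impossible inputs. We alter the law of this tuple twice.

*Step 2: the left part of $W$.* Replace $W^<=u^<-\sum_tX_t^<$ by $u^<-\sum_t\tilde X_t^<$. Shifting the uniform law on a box of side $M_q$ by a vector $a$ moves it by at most $\|a\|_1/M_q$. There are at most $L$ coordinates. By (3), the law of the tuple moves by at most
$$L\cdot L^{8q+2}/M_q=1/L.$$
Given $\Gamma$, the new $W^<$ is independent of the rest of the tuple.

*Step 3: the middle part of $W$.* Write $W^==W'+V-Z$, where
$$Z=\sum_{t\text{ in group }q}X_t^=,\qquad W'=u'-\sum_{t\text{ in groups }1,\dots,q-1}X_t^=.$$
Given $\Gamma$ and $W^<$, the tuple can be generated in three stages:

1. Draw $(J,T,u')$ and the inputs of groups $1,\dots,q-1$. These determine $W'$.
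2. Draw $W^=$ as $W'+\tilde V-\tilde Z$.
3. Draw the inputs of group $q$ from their law given $\Gamma$ and $V-Z=z$, where $z=W^=-W'$. Choose them arbitrarily if this condition has probability zero.

In stage 2, replace $W'$ by a fresh copy $\tilde W'$, and leave the other stages unchanged. We bound the effect by Lemma 6.5, applied conditionally on $\Gamma$, $W'$ and $\tilde W'$. Its parameters are $d=m^{q-1}\le L$, $s=s_q$ and $a=W'-\tilde W'$.

By (2), $\mathbb E\Delta\le2S/m$. By Lemma 6.4 and (3),
$$\mathbb E\|a\|_1+dL\le L\,(L^{8q-3}+L^{8q-6}+L)\le2L^{8q-2}.$$
The law of the tuple therefore moves by at most
$$\frac{8S}{m\log L}+\frac1L+\frac{12L^{8q-2}\sqrt L}{L^{8q+1}}\le\frac{8S}{m\log L}+\frac2L.$$

*Step 4: the smaller game.* Given $\Gamma$, all of $W$ is now independent of the variables drawn in stage 1. Let $\Lambda'$ consist of $\Gamma$, $W$ and fresh coins. It determines the entire first round.

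The new game has node $I'$, triple $(J,T,u')$, and groups $1,\dots,q-1$ with inputs $X_t^=$. Its closer holds $W'$. The independence condition holds, and (1) follows from (2) because $m\ge2$.

The new parties simulate rounds $2,\dots,q$. Each player uses separate coins to draw $X_t^<$ given $\Gamma$ and $X_t^=$, and then acts as before. The new closer carries out stage 3. In each round it writes the messages of group $q$ and of the old closer, who speak consecutively.

This reproduces the altered experiment exactly. Adding the costs of Steps 2 and 3 to the inductive bound proves the lemma. ∎

### 6.5 The Memory Bound

*Proof of Theorem 6.2.* We use the algorithm to play the game at the root, with uniform inputs $X_t$. Let $s\le2L^{16p+2}$ be the number of players. For $y\in\mathbb Z^k$, set $y_0=y_{k+1}=0$ and define
$$\Phi(y)_j=y_j-By_{j+1}\qquad(0\le j\le k).$$
This is the effect on the bundle counts of making $y_j$ exchanges at each position $j$. Let $x^\circ_0=L^{8p+6}$, and let $x_j^\circ=BpR$ for $j\ge1$. The stream has three parts.

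1. The first player inserts $sL^2$ bundles of every type.
2. Each player $t$ in turn changes the bundle counts by $\Phi(X_t)$.
3. The closer changes them by $\Phi(W)+x^\circ-sL^2\mathbf 1$.

Every change moves each count monotonically. The final counts are $x=x^\circ+\Phi(u)$.

The stream is valid. Since $\|\Phi(X_t)\|_1\le(B+1)kL\le L^2$, no count becomes negative in part 2. By Lemma 6.4, $x_0\ge1$ and all $x_j\ge0$, so none becomes negative in part 3.

The stream is also short enough. We have $\sum_jx_j\le\sum_jx_j^\circ\le2L^{8p+6}$. The number of bundle updates is therefore at most
$$2(k+2)sL^2+2L^{8p+6}\le L^{16p+6}.$$
Each bundle has at most $L$ records, so there are at most $L^{23p}\le N$ updates.

The parties simulate one pass per round by writing the memory state on the board. In the last round the closer writes the output. Lemma 6.4 and a telescoping sum give
$$\sum_{j\ge J}x_j\le kBpR+u_J\le2\tau,\qquad \sum_{j<J}B^jx_j=\sum_{j<J}B^jx_j^\circ-B^Ju_J.$$
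The referee knows $J$. By Lemma 6.3, it can estimate $u_J$ within $\tau/4$ with probability at least $7/12$. Since $0\le u_J-\tau T\le pR<\tau/4$, comparing this estimate with $\tau/2$ reveals $T$.

Lemma 6.6 now gives
$$\frac1{12}\le\frac{8pS}{m\log L}+\frac{3p}L.$$
The last term is at most $1/24$, and the theorem follows. ∎

**Theorem 6.7.** *Fix $p\ge1$ and $\gamma\in(0,1]$. There are $c_1,c_2>0$ such that the following holds for all large $N$ and every $\gamma$-dense $\mathcal E$. For $c_1\log\log N\le C\le N^{c_2}$, the least memory of a $p$-pass $\mathcal E$-PrDP counting algorithm with overhead $C$ is*
$$\Theta\big((\log N/\log C)^{1/p}\log N\big).$$
*The lower bound holds for all $2\le C\le N^{c_2}$. The constants depend only on $p$ and $\gamma$.*

*Proof.* For the upper bound, apply Theorem 5.1 with $B=\lfloor C/8\rfloor$. We have $4\lambda\le C/2$ if $c_1$ is large enough.

For the lower bound, let $B$ be the least perfect square that is at least $192C$. Put
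$$L=\lfloor N^{\gamma/(23p)}\rfloor,\qquad m=\big\lfloor(\log L/\log 2B)^{1/p}\big\rfloor.$$
Then $m\ge2$ if $c_2$ is small enough. For $j\le k$, the interval $[\varepsilon B^{-j}/2,\varepsilon B^{-j}]$ lies in $[L^{-7},1]$, so it contains the budget of some record $r_j$. These records form a ladder with $n_j=B^j$ and $\rho=1$. Apply Theorem 6.2. ∎

In particular, $O(\log N)$ bits and a fixed number of passes force $C=N^{\Omega(1)}$.

### 6.6 Extensions beyond Basic Counting

**Corollary 6.8.** *Fix $p$ and $\gamma\in(0,1]$. Let the records be the values $1,\dots,U$, where $N^\gamma\le U\le N^{O(1)}$. The conclusion of Theorem 6.7 holds for sum estimation in each of the following cases, with constants depending on the fixed parameters.*

1. *$\mathcal E(v)=\min\{1,\alpha/v\}$ for a fixed positive integer $\alpha$.*
2. *$\mathcal E\equiv N^{-\eta}$ for a fixed $0<\eta\le\gamma/(5p)$, which is standard DP.*

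*Proof.* For the upper bound we split records into units, as in [3]. Replace $r$ by $v(r)$ unit records of budget $\mathcal E(r)/v(r)$, and run Algorithm 1 with length bound $NU$. Group privacy gives $\mathcal E$-PrDP. The error bound becomes
$$C\max_{r\in D}v(r)/\mathcal E(r)\le C\cdot\mathrm{Max}(D)/\varepsilon_{\min}(D).$$

For the lower bound in case 1, choose $B$, $L$ and $m$ as in Theorem 6.7. Use the ladder $n_j=B^{j/2}$, $v(r_j)=\alpha B^{j/2}/\varepsilon$ and $\rho=\alpha/\varepsilon$. Its values are integers of size at most $24\alpha L^6\le U$.

In case 2, let $L$ be the largest integer with $1/(24L^5)\ge N^{-\eta}$, and define $B$ and $m$ by the same formulas. Then $N^{-\eta}\in[\varepsilon/2,\varepsilon]$, $L^{23p}\le N$, $L\le U$ and $\log L=\Theta(\log N)$. Use the ladder $n_j=1$, $v(r_j)=B^j$ and $\rho=1$. ∎

## 7 Other Update Models

### 7.1 Insertions Only

Without deletions, all domains can share one counter. Each domain needs only a small gate that absorbs its first records.

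Fix an integer $B\ge2$ and a failure rate $\beta\in(0,1)$. Put $k=\lceil\log_BN\rceil$, $h=\lceil\log(2k/\beta)\rceil$ and $\pi_j=1-\exp(-B^{-j})$. The domain of $r$ is the least $j\ge1$ with $B^{-j}\le\mathcal E(r)$. Records whose domain exceeds $k$ are ignored.

**Algorithm 2 (Gated PrDP Count).**

1. Start with gates $c_1=\dots=c_k=0$ and a total of 0. The total is capped at $N$.
2. Process a record of domain $j$ as follows. If $c_j=h$, increment the total. Otherwise increment $c_j$ with probability $\pi_j$.
3. Before the stream, process $G_{j,0}$ dummy records of each domain $j$. Here $G_{j,0}$ is geometric on $\{1,2,\dots\}$ with parameter $\pi_j$.
4. After the stream, return the total.

Let $d_j$ be the number of records in domain $j$. The output has the law of
$$\min\Big\{N,\ \sum_j\max\{0,\ d_j+G_{j,0}-G_{j,1}-\dots-G_{j,h}\}\Big\},$$
where the $G_{j,i}$ are independent and geometric with parameter $\pi_j$. For privacy, $\Pr[G_{j,0}-G_{j,1}=z]$ is proportional to $\exp(-B^{-j}|z|)$. A record of domain $j$ thus has privacy loss at most $B^{-j}\le\mathcal E(r)$.

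**Theorem 7.1.** *On insertion-only streams, Algorithm 2 uses $O(\log N+k\log(h+1))$ bits. If $\varepsilon\le1$ and all budgets in $D$ are at least $\varepsilon$, its error is at most $8(h+1)B/(\beta\varepsilon)$ with probability at least $1-\beta$. In particular, $B=\lceil\log\log N\rceil$ and $\beta=1/3$ give overhead $O((\log\log N)^2)$ with $O(\log N)$ bits.*

*Proof.* The memory bound is immediate. The cap handles $\varepsilon<1/N$. Otherwise let $j^*\le k$ be the least $j\ge1$ with $B^{-j}\le\varepsilon$.

The domains beyond $j^*$ are empty. Each contributes a nonzero amount with probability
$$\Pr[G_{j,0}>G_{j,1}+\dots+G_{j,h}]=\Big(\frac{1-\pi_j}{2-\pi_j}\Big)^h\le\frac\beta{2k}.$$
The other domains have total expected absolute error at most
$$\sum_{j\le j^*}(h+1)/\pi_j\le4(h+1)B^{j^*}\le4(h+1)B/\varepsilon.$$
Apply Markov's inequality with failure probability $\beta/2$. ∎

### 7.2 Deposits

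A bank's log may list transactions rather than finished records. Suppose that there are $n$ account numbers. An update either opens an account with balance 1 or deposits money into an open account. Balances never exceed $U$.

Two streams are now neighbors if they differ in all the updates of one account. The budget is that of the account's final balance. Under standard DP, the number of accounts can be released with $O(\log n)$ bits by counting the openings.

**Theorem 7.2.** *Let $\mathcal E(v)=\min\{1,\alpha/v\}$ for a positive integer $\alpha$, and let $U>24\alpha n$. There is a constant $c$ such that, for large $n$:*

1. *For $1\le C\le n/c$, counting the accounts under $\mathcal E$-PrDP with overhead $C$ in $p$ passes needs $\Omega(\min\{n,n^2/C^2\}/p)$ bits.*
2. *For $c\log\log n\le C\le n/(c\log\log n)$, one pass and $O(\min\{n,n^2/C^2\}\log U)$ bits suffice.*

*Proof.* For part 1 we use the Gap-Hamming bound [20]. Two parties holding sets $A_1,A_2\subseteq\{1,\dots,d\}$ need $\Omega(d)$ bits of communication to distinguish $|A_1\triangle A_2|\le d/2-\sqrt d$ from $|A_1\triangle A_2|\ge d/2+\sqrt d$ with probability $2/3$.

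Take $d=\min\{n-1,\lfloor((n-1)/(5C))^2\rfloor\}$ and $g=\lfloor(n-1)/d\rfloor$. The first party opens $g$ accounts for each index, and one extra account. Each party then deposits $12\alpha n$ into the accounts of every index in its set.

The accounts that receive a deposit have total budget at most $1/12$, and the others have budget 1. Remove the former one at a time, as in Lemma 3.1. This shows that the output is within $C$ of $1+g(d-|A_1\cup A_2|)$ with probability at least $7/12$.

Together with $|A_1|$ and $|A_2|$, the output determines $|A_1\triangle A_2|$ within $2C/g<\sqrt d$. A majority vote over constantly many repetitions gives a protocol with $O(pS+\log d)$ bits. Hence $pS=\Omega(d)$.

For part 2, sample $s=\min\{n,\lceil6n^2/C^2\rceil\}$ account numbers without replacement and track their balances. At the end, run Algorithm 2 on the open sampled accounts with $N=n$, $B=2$ and $\beta=1/6$. Multiply the result by $n/s$. This is $\mathcal E$-PrDP for every fixed sample.

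By Chebyshev's inequality, the sampling error exceeds $C/2$ with probability at most $1/6$. By Theorem 7.1, with probability at least $5/6$ the remaining error is
$$O\big(\max\{1,C^2/n\}\log\log n\big)/\varepsilon_{\min}(D).$$
For large enough $c$, this is at most $C/(2\varepsilon_{\min}(D))$. ∎

## 8 Conclusion & Future Work

For multiset streams with deletions and budgets that fill a polynomial range, we have determined the memory of PrDP counting for every fixed number of passes, from doubly logarithmic to small polynomial overhead. In one pass, the memory of domain partitioning can be reduced by a factor of order $\log\log\log N$ at the same order of error, and no further.

Two questions remain open. Our hard streams contain many identical records. If every record carries a unique key, an algorithm can sample consistently by hashing, and Theorem 6.7 does not apply. It would also be useful to know the optimal memory when the count must be released after every update.
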